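\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Monotone Observer for a Flat Output\\[4pt]
\large A short proof of Borisevich's answer to Problem 7.3/P1 (Jouan)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary}
Borisevich recently answered a question of Jouan by exhibiting a smooth observable system on the circle that has a smooth global observer, although no derivative of its output is a Lipschitz function of the lower ones. We prove this theorem in about a page. The observer is a copy of the plant that speeds up by the squared output error. Its phase error is monotone and bounded, and observability identifies the limit. A Lipschitz relation is excluded by Gr\"onwall's argument. The proof covers every smooth observable output of the rotation that is flat at a point, including Borisevich's own and including scalar ones, and it lowers the observer dimension from four to two. Separately, we give an observable analytic system on the sphere with an analytic observer and no $C^\infty$ output relation. This answers the analytic version of the question for $r=\infty$ and $r=\omega$, but not for finite $r$.

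\section{Introduction}

Many observer designs start from a differential equation $y^{(n)}=\varphi(y,\dot y,\dots,y^{(n-1)})$ satisfied by all outputs of the plant. Jouan \cite{Jouan04} asked whether a plant with a $C^r$ observer must have such an equation with $\varphi$ of class $C^r$. Borisevich \cite[Theorem~4.3]{Bor26} showed that for smooth plants and $1\le r\le\infty$ it need not. His plant rotates on a circle, and its output is flat at one point.

Most of that proof goes into recovering the angle from the output by smooth operations, so that a second system can track it. The recovery turns out to be unnecessary. On a circle, an estimate does not have to know whether it is ahead of the plant or behind it. If it runs faster than the plant whenever the two outputs disagree, it approaches the plant from behind, and uniqueness of solutions prevents it from overtaking. Uniqueness also gives the other half of the theorem: a Lipschitz equation cannot have a nonconstant solution that is flat at some instant.

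The volume \cite{Bor26} treats four problems and presents two of its answers as new results. Our subject is the theorem stated there under the heading ``Main result''; Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:analytic} is an independent addition on analytic systems. The other new result, a counterexample to a Farkas lemma, already has a brief proof, which we shorten a little in the appendix. The remaining two problems are not considered.

\section{Problem formulation}\label{sec:problem}

We keep the definitions of \cite[Section~4.2]{Bor26}. The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad y=h(x)\in\R^p,
\end{equation}
on a compact connected manifold $X$, with all data $C^\infty$ or all data $C^\omega$. It is \emph{observable} when the output $y(t)$, $t\ge0$, determines $x(0)$. A \emph{$C^r$ observer} consists of an open set $V\subseteq\R^N$, a $C^r$ map $F:V\times\R^p\to\R^N$ and a continuous map $\theta:V\to X$ with the following property. For all $x(0)\in X$ and all $z(0)\in V$, the solution of $\dot z=F(z,y)$ exists in $V$ for all $t\ge0$, and the estimate $\hat x=\theta(z)$ satisfies $d(x(t),\hat x(t))\to0$. Here $d$ is any metric inducing the topology of $X$. By compactness all such metrics are uniformly equivalent, so one of them suffices.

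Write $\Phi_n=(h,L_fh,\dots,L_f^{n-1}h):X\to\R^{pn}$. Along a trajectory, $y^{(k)}(t)=L_f^kh(x(t))$. All norms are Euclidean.

\begin{question}[Jouan]\label{q:jouan}
If \eqref{eq:sys} is observable and has a $C^r$ observer, must there be $n\ge1$ and a $C^r$ function $\varphi$, defined near $\Phi_n(X)$, such that
\begin{equation}\label{eq:relation}
L_f^nh=\varphi\circ\Phi_n\ ?
\end{equation}
\end{question}

\section{Literature}

Observers based on \eqref{eq:relation} are developed by Jouan and Gauthier \cite{JG96} and by Gauthier and Kupka \cite{GK01}, who study the existence of the relation at singular points of $\Phi_n$ under the name of the ascending chain property. Bernard, Praly, Andrieu and Hammouri \cite{BPAH17} show that the related triangular forms of controlled systems can fail to be Lipschitz.

The only earlier answer to Question~\ref{q:jouan} that we know is Borisevich's. His observer has two stages: a Kazantzis--Kravaris/Luenberger filter \cite{KK98,AP06}, followed by an angle tracker in the punctured plane with error equation $\dot\epsilon=-K(1-\cos\epsilon)$. We take three ideas from him: the rotation with a flat output, the punctured plane as observer state space, and a correction of fixed sign, which attracts the whole circle from one side. Correcting a copy of the plant by the output error is standard in observer theory, which begins with Luenberger \cite{Lue64}. The new step is to let the squared output error itself be the one-sided correction, which removes the first stage. Our proof of the obstruction is the textbook uniqueness argument for Lipschitz differential equations. No statement from these works is used as an input.

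\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $X=S^1=\R/2\pi\Z$ and $f=\partial_x$. Let $h:S^1\to\R^p$ be a $C^\infty$ map such that \eqref{eq:sys} is observable and $h^{(k)}(0)=0$ for all $k\ge1$. Then:
\begin{enumerate}
\item[(a)] the system has a $C^\infty$ observer with $N=2$;
\item[(b)] there are no $n\ge1$ and $\varphi$, Lipschitz on $\Phi_n(X)$, satisfying \eqref{eq:relation}.
\end{enumerate}
Such an $h$ exists for every $p\ge1$, and it can be chosen injective for $p\ge2$. Hence Question~\ref{q:jouan} has a negative answer in the $C^\infty$ category for every $1\le r\le\infty$.
\end{theorem}

The case $p=2$ contains \cite[Theorem~4.3]{Bor26}. The output used there is injective and flat at $0$, so it also meets our hypotheses.

\subsection{The system}

Let $b(s)=s\,e^{-1/s^2}$, with $b(0)=0$. This function is smooth and strictly increasing, and all its derivatives vanish at $0$. Therefore
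\begin{equation}\label{eq:h}
h(x)=\bigl(b(1-\cos x),\ b(\sin x)\bigr)
\end{equation}
is smooth and injective on $S^1$, and it is flat at $0$ by the chain rule. Injectivity gives observability. For $p>2$, append zero components. For $p=1$, keep only the first component: it vanishes only at $x=0$, so the first zero of the output determines $x(0)$.

\subsection{The observer}

\begin{proposition}[Monotone observer]\label{prop:observer}
Let $h:S^1\to\R^p$ be any $C^\infty$ map for which $\dot x=1$, $y=h(x)$ is observable. Then
\begin{equation}\label{eq:obs}
\dot z=i\bigl(1+|h(\arg z)-y|^2\bigr)z,\qquad \hat x=\arg z,
\end{equation}
is a $C^\infty$ observer on $V=\CC\setminus\{0\}$.
\end{proposition}

\begin{proof}
The map $\arg:V\to S^1$ is smooth, so $F$ and $\theta$ are smooth. Since $\dot z$ is a real multiple of $iz$, the modulus $|z|$ is constant, and every solution exists in $V$ for all time.

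Choose real lifts $x(t)=x_0+t$ and $\hat x(t)$, and put $\epsilon=\hat x-x$. Then
\begin{equation}\label{eq:error}
\dot\epsilon=\bigl|h(x_0+t+\epsilon)-h(x_0+t)\bigr|^2 ,
\end{equation}
so $\epsilon$ is nondecreasing. Every multiple of $2\pi$ is a constant solution of \eqref{eq:error}, which $\epsilon$ cannot cross, by uniqueness. Thus $\epsilon(t)$ has a finite limit $c$. Integrate \eqref{eq:error} over $[2\pi k,2\pi(k+1)]$ and let $k\to\infty$. As $h$ is periodic and uniformly continuous, we get
\[
0=\int_0^{2\pi}\bigl|h(x_0+c+t)-h(x_0+t)\bigr|^2\,dt .
\]
The initial states $x_0$ and $x_0+c$ therefore have the same output. Observability gives $c\in2\pi\Z$, that is, $d(x(t),\hat x(t))\to0$.
\end{proof}

\subsection{The obstruction}

\begin{proposition}[A flat output stays constant]\label{prop:flat}
Let $x(t)$ be a trajectory of a smooth system \eqref{eq:sys} whose output satisfies $y^{(k)}(0)=0$ for $1\le k\le n$, and let $\delta>0$. If \eqref{eq:relation} holds on $x([0,\delta])$ with $\varphi$ Lipschitz on $\Phi_n(x([0,\delta]))$, then $y$ is constant on $[0,\delta]$.
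\end{proposition}

\begin{proof}
Let $L$ be a Lipschitz constant, and put
\[
\xi(t)=\Phi_n(x(t))-\Phi_n(x(0))=\bigl(y(t)-y(0),\ \dot y(t),\ \dots,\ y^{(n-1)}(t)\bigr).
\]
On $[0,\delta]$ the relation gives $|y^{(n)}(t)|=|y^{(n)}(t)-y^{(n)}(0)|\le L|\xi(t)|$, hence $|\dot\xi|\le(1+L)|\xi|$. So $e^{-2(1+L)t}|\xi(t)|^2$ is nonincreasing. It vanishes at $t=0$, and therefore $\xi=0$ on $[0,\delta]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Proposition~\ref{prop:observer}. If (b) failed, Proposition~\ref{prop:flat} with $x(t)=t$ and $\delta=2\pi$ would make $h$ constant, against observability. The examples come from \eqref{eq:h}. Finally, for $1\le r\le\infty$ the observer \eqref{eq:obs} is $C^r$, while a function that is $C^r$ near the compact set $\Phi_n(X)$ is Lipschitz on that set and is excluded by (b).
\end{proof}

\begin{remark}[The local statement]
For injective $h$, Proposition~\ref{prop:flat} gives a contradiction for every $\delta>0$. So there is no Lipschitz relation even near $x=0$, which recovers \cite[Proposition~4.10]{Bor26}.
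\end{remark}

\begin{remark}[A constant observer]\label{rem:constant}
The statement of \cite[Theorem~4.3]{Bor26} does not prescribe the vector field, and for that statement alone even Proposition~\ref{prop:observer} can be dropped. Keep the injective output \eqref{eq:h} and take $\dot x=1+\cos x$. Every trajectory on $S^1$ tends to $\pi$, so $\dot z=0$, $\hat x=\pi$ is an observer on $V=\R$. The trajectory $x(t)=2\arctan t$ has a nonconstant output that is flat at $t=0$, and Proposition~\ref{prop:flat} excludes a Lipschitz relation. We retained the rotation in Theorem~\ref{thm:main} because it is Borisevich's plant and because its observer has to use the measurements.
\end{remark}

\section{The analytic case}\label{sec:analytic}

Borisevich \cite[Section~4.6]{Bor26} leaves open whether an observable analytic system with an observer must satisfy an analytic relation. The device of Remark~\ref{rem:constant} gives a counterexample. We make no priority claim for the mere failure of the ascending chain property of \cite{JG96,GK01}. The point is to combine it with compactness, observability and a global observer.

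\begin{theorem}\label{thm:analytic}
There is an observable $C^\omega$ system on $S^2$ with $p=2$ that has a $C^\omega$ observer and satisfies no relation \eqref{eq:relation} with $\varphi$ of class $C^\infty$ near $\Phi_n(X)$. Hence Question~\ref{q:jouan} has a negative answer in the analytic category for $r=\infty$ and $r=\omega$.
\end{theorem}

\begin{proof}
\emph{The system and its observer.} On $X=\CC\cup\{\infty\}$, with coordinates $u$ and $\zeta=1/u$, take the field $\dot u=-1$, that is, $\dot\zeta=\zeta^2$. Every trajectory tends to $\infty$, so the constant estimate $\hat x=\infty$ is an analytic observer. Let $h=(h_0,h_i)$, where for $c\in\{0,i\}$
\[
h_c=\frac1{1+|u-c|^2}=\frac{\zeta\bar\zeta}{\zeta\bar\zeta+(1-c\zeta)(1-\bar c\bar\zeta)} .
\]
These functions are real analytic on $X$. The function $h_0$ vanishes only at $\infty$, and elsewhere
\[
1/h_0-1/h_i=2\operatorname{Im}u-1,\qquad L_f(1/h_0)=-2\operatorname{Re}u .
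\]
So the system is observable.

\emph{No smooth relation.} Take Taylor series at $\zeta=0$ in the ring $\CC[[\zeta,\bar\zeta]]$ and work modulo the ideal $(\bar\zeta^2)$, which is preserved by $L_f=\zeta^2\partial_\zeta+\bar\zeta^2\partial_{\bar\zeta}$. Put $g_c=\zeta/(1-c\zeta)$. Then $h_c\equiv\bar\zeta g_c$ and $\zeta^2g_c'=g_c^2$, so by induction
\[
L_f^kh_c\equiv k!\,\bar\zeta\,g_c^{\,k+1}\qquad(k\ge0).
\]
Suppose \eqref{eq:relation} holds with $\varphi$ smooth. Evaluation at $\zeta=0$ gives $\varphi(0)=0$. All components of $\Phi_n$ are divisible by $\bar\zeta$, so only the linear terms of the Taylor series of $\varphi$ survive modulo $\bar\zeta^2$. The coefficient of $\bar\zeta$ in the first component of \eqref{eq:relation} thus gives constants $\alpha_k,\beta_k$ with
\[
n!\,\zeta^{n+1}=\sum_{k=1}^{n}\alpha_k\zeta^k+\sum_{k=1}^{n}\beta_k\Bigl(\frac{\zeta}{1-i\zeta}\Bigr)^{k}.
\]
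This is an identity of rational functions. The left side has no pole at $\zeta=-i$, so every $\beta_k$ is zero. The right side is then a polynomial of degree at most $n$, a contradiction.
\end{proof}

\section{Discussion}

\paragraph{What has been removed.} The two proofs of the smooth theorem compare as follows. The numbers in the middle column refer to \cite{Bor26}.

\begin{center}\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.8cm}>{\raggedright\arraybackslash}p{7cm}>{\raggedright\arraybackslash}p{4.6cm}@{}}
\toprule
Step & Borisevich & This note\\
\midrule
Recovering the angle & filter, $C^1$ estimates, star-shapedness for large gain, winding number (Lemmas 4.4, 4.5) & not needed\\[3pt]
Tracking it & second stage with cutoff and feedforward, $N=4$ (Proposition 4.6) & the monotone equation \eqref{eq:error}, $N=2$\\[3pt]
Excluding $\varphi$ & two-sided asymptotics for all derivatives of a particular output (Lemma 4.9, Proposition 4.10) & $|\dot\xi|\le(1+L)|\xi|$, for any flat output\\
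\bottomrule
\end{tabular}
\end{center}

\paragraph{Attraction and stability.} The definition of an observer asks for convergence from every initial condition, and not for Lyapunov stability. In \eqref{eq:error} a small positive error travels once around the circle before it disappears. The tracker of \cite{Bor26} behaves in the same way.

\paragraph{What is not covered.} We do not decide Question~\ref{q:jouan} for $r=0$, nor for analytic systems with finite $r$. Parts of \cite{Bor26} are formalized in Lean; the proofs given here have not been machine-checked.

\appendix
\section{The Farkas counterexample}

Let $(\sigma w)(t)=w(t+1)$ for $w:\Z\to\R$, and let Laurent polynomials in $s$ act by $s\mapsto\sigma$. The following is \cite[Theorem~3.3]{Bor26}, which refutes the conjecture of ten Dam and Nieuwenhuis in \cite[Problem~1.9]{BM04}. The example and the concavity argument are Borisevich's. We use only one time direction in that argument, and we replace his algebraic argument against a certificate by a single test sequence.

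\begin{theorem}[Borisevich]
If $w\ge0$ and $-(1-\sigma)^2w\ge0$ on $\Z$, then $(1-\sigma)w\ge0$ on $\Z$. However, no Laurent polynomials $H_1,H_2$ with nonnegative coefficients satisfy $1-s=H_1-H_2(1-s)^2$.
\end{theorem}

\begin{proof}
The increments of $w$ are nonincreasing, so $0\le w(t-m)\le w(t)+m\,(w(t)-w(t+1))$ for all $m\ge1$. Dividing by $m$ and letting $m\to\infty$ gives $w(t)\ge w(t+1)$.

If the identity held with $H_1=\sum_ka_ks^k$, applying it to $w(t)=t$ would give $-1=\sum_ka_k(t+k)$ for all $t$. This finite sum is nonnegative for large $t$.
\end{proof}

\end{document}
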